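# Counting the solutions of a semiparametric mixture model with several known components and one symmetric component

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixture $G=\sum_{i=1}^k q_iF_i+pF(\cdot-\mu)$, where $F_1,\dots,F_k$ are known, while the weights (with $p>0$), the location $\mu$ and the symmetric distribution $F$ are unknown. For $k=1$, under third order moment conditions, Bordes, Delmas and Vandekerkhove showed that at most three locations fit a given $G$. We ask what replaces three for general $k$. The answer is $(k+1)(k+2)/2$: this bound needs no further assumption and is attained for every $k$. If $F_1,\dots,F_k,G$ are linearly independent, it still holds when each location is counted with a natural order $m$, and no single order exceeds $2k+1$. A confidence set for all the locations then contracts at rate $n^{-1/(2m)}$ around a location of order $m$. Under additional regularity conditions this rate cannot be improved, and the worst value $n^{-1/(4k+2)}$ does occur. Whatever $k$, there are at most two locations if the $F_i$ are central Student distributions, and $(p,\mu,F)$ is identifiable if they are central Fisher distributions.

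**Keywords:** Identifiability, symmetry, mixture, semiparametric, confidence set, training data.

## 1 Introduction

This paper deals with the mixture model

$$G(x)=\sum_{i=1}^k q_iF_i(x)+pF(x-\mu),\qquad x\in\mathbb R, \tag{1}$$

where $k\ge1$ and the distribution functions $F_1,\dots,F_k$ are known. The unknown parameter $\theta=(q,\mu,F)$ consists of weights $q_i\ge0$ with $p=1-\sum_i q_i>0$, a real location $\mu$, and a distribution $F$ symmetric about $0$. We write $G_\theta$ for the right hand side of (1). We call $\theta$ a *solution* for $G$ if $G_\theta=G$, and denote by $M(G)$ the set of locations of the solutions.

The case $k=1$ was introduced by Bordes, Delmas and Vandekerkhove (2006), hereafter BDV. They observed that the model is not identifiable, but that the failure is limited. By their Proposition 1, if third order moments exist and $\mu$ differs from the mean of the known component, there are at most three solutions, and at most two when that component is symmetric. Asymptotically normal estimators were then given by Bordes and Vandekerkhove (2010) and Sugakova (2010). Hohmann and Holzmann (2013) and Ma and Yao (2015) let the first component depend on a parameter, and Patra and Sen (2016) dropped the symmetry. Mixtures of translates of one unknown symmetric law (Bordes, Mottelet and Vandekerkhove, 2006; Hunter *et al.*, 2007) form a different model. See Xiang *et al.* (2019) for a survey.

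Both motivations of BDV lead to $k>1$. Pooled microarray statistics have several null distributions when the number of replicates varies between genes. Likewise, training data may exist for $k$ classes while the population contains one new class. It is thus natural to ask which sequence begins with the number three of BDV. To our knowledge, even the finiteness of $M(G)$ has not been established for $k\ge2$.

We prove that the largest possible size of $M(G)$ is $(k+1)(k+2)/2$, without moments or densities. We also describe what happens when locations merge. If $F_1,\dots,F_k,G$ are linearly independent, each location has an order, which bounds its rate of estimation. The orders obey the same quadratic bound in total, but each of them is at most $2k+1$. In place of moment equations, the proof transfers the problem to exponential polynomials and compares leading terms.

Section 2 contains these bounds and shows that they are attained. A confidence set for $M(G)$ is defined in Section 3, and its rates are obtained in Section 4. Section 5 returns to the two applications, and Section 6 lists some open points. Two technical lemmas are proved in the Appendix.

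## 2 Identifiability

We identify a finite signed measure $v$ with its distribution function, and with its density when it has one. We set $\hat v(t)=\int e^{\mathrm itx}dv(x)$ and $\|v\|=\sup_x|v(]-\infty,x])|$. Throughout, $\varphi$ is the standard normal density, $\psi(x)=1/(\pi\cosh x)$, and $\varphi_a,\psi_a$ are their translates by $a$. Note that $\psi_a\le e^{|a|}\psi$, that every derivative of $\psi$ is $O(\psi)$, and that $\hat\psi>0$.

### 2.1 Two examples with many solutions

The value three is attained for $k=1$. If $0<a<\log2$, then $f_1=2\psi-\psi_a$ is a density and

$$\frac12f_1+\frac12\psi=\frac23f_1+\frac13\,\frac{\psi+\psi_a}{2}=\frac34f_1+\frac14\psi_a .$$

Quadratic growth occurs even with symmetric known components. Let $a_i=2^i$, $f_i=(\varphi+\varphi_{a_i})/2$ and $g=(3\sum_hf_h-\varphi)/(3k-1)$. For all $1\le i\le j\le k$,

$$(3k-1)g=\Big(3\sum_{h=1}^kf_h-f_i-f_j\Big)+\frac{\varphi_{a_i}+\varphi_{a_j}}2. \tag{2}$$

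This gives the $k(k+1)/2$ distinct locations $(a_i+a_j)/2$.

### 2.2 Centres of symmetry via exponential polynomials

A measure $v$ is symmetric about $\mu$ if and only if $e^{-\mathrm i\mu t}\hat v(t)$ is even. We call $(v_0,\dots,v_{m-1})$ a *chain of length $m$ at $\mu$* if $v_\varepsilon=\sum_j\varepsilon^jv_j$ is symmetric about $\mu+\varepsilon$ up to order $m$, that is, if for every real $t$

$$e^{-\mathrm i(\mu+\varepsilon)t}\hat v_\varepsilon(t)-e^{\mathrm i(\mu+\varepsilon)t}\hat v_\varepsilon(-t)=O(\varepsilon^m),\qquad\varepsilon\to0. \tag{3}$$

These are Jordan chains in the sense of the theory of matrix functions (Gohberg *et al.*, 1982). With $z=-2\mathrm it$, condition (3) reads

$$\hat v_j(-t)=e^{\mu z}\sum_{h=0}^j\frac{z^{j-h}}{(j-h)!}\,\hat v_h(t),\qquad0\le j<m. \tag{4}$$

A chain of length one is a measure symmetric about $\mu$. A chain may be truncated, or multiplied by a real power series in $\varepsilon$ modulo $\varepsilon^m$. Placing $0$ in front of it gives a chain of length $m+1$.

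Let $U$ be a real vector space of finite signed measures on $\mathbb R$. The chains of length $m$ at $\mu$ with terms in $U$ form a vector space $C_m(U,\mu)$, whose dimension is nondecreasing in $m$. Put

$$\nu(U,\mu)=\lim_{m\to\infty}\dim C_m(U,\mu),\qquad\nu(U)=\sum_{\mu\in\mathbb R}\nu(U,\mu).$$

Thus $\nu(U)$ counts, with multiplicity, the centres of the nonzero symmetric elements of $U$.

**Theorem 1** *Let $U$ have finite dimension $r\ge1$. Then:*

*(i) $\nu(U)\le r(r+1)/2$.*

*(ii) A chain in $U$ with $v_0\ne0$ has length at most $2r-1$.*

**Proof.** Let $\mathcal E$ be the ring of finite real linear combinations of the entire functions $z^de^{\lambda z}$, with $\lambda\in\mathbb R$ and $d\in\{0,1,\dots\}$. It has no zero divisors. For nonzero $a\in\mathcal E$, let $\deg a$ be the lexicographically largest pair $(\lambda,d)$ occurring in $a$. Elements with distinct degrees are linearly independent. Fix $m$ and a nonempty finite set $\Lambda\subset\mathbb R$.

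**Step 1.** *There are injective linear maps $A,B:U\to\mathcal E$ such that, for every $\mu\in\Lambda$ and every chain in $C_m(U,\mu)$,*

$$Bv_j=e^{\mu z}\sum_{h=0}^j\frac{z^{j-h}}{(j-h)!}\,Av_h,\qquad0\le j<m. \tag{5}$$

Describe a pair $(A,B)$ by the vector $y$ of its $2r$ values on a basis $u_1,\dots,u_r$ of $U$. Writing (5) for a basis of each $C_m(U,\mu)$ gives a finite system $S(z)y=0$ with coefficients in $\mathcal E$. Take a basis of its solutions over the field of fractions of $\mathcal E$ and clear denominators. We obtain solutions $y_l=(A_l,B_l)$, $l=1,2,\dots$, with entries in $\mathcal E$.

Nonzero minors are entire functions and have isolated zeros. So, for $z$ outside a discrete set, $S(z)$ keeps its rank and the $y_l(z)$ remain independent. They then span the complex kernel of $S(z)$. By (4), the vector with entries $\hat u_i(t)$ and $\hat u_i(-t)$ lies in the kernel of $S(-2\mathrm it)$. Hence, if $A_lv=0$ for all $l$, then $\hat v$ vanishes outside a discrete set, and $v=0$. The same holds for the $B_l$.

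Now put $A=\sum_le^{lLz}A_l$ and $B=\sum_le^{lLz}B_l$. For large $L$, different summands involve disjoint sets of exponents $\lambda$, so $A$ and $B$ are injective. In particular, each of $\deg Av$ and $\deg Bv$ takes at most $r$ values on $U\setminus\{0\}$.

**Step 2.** Consider a nonzero sequence $(v_0,\dots,v_{m-1})$ satisfying (5). Let $\omega=(\lambda,d)$ be the largest of the pairs $\deg Av_j-(0,j)$ over $v_j\neq0$, and let $j_*$ be the first index attaining it. Put

$$I=\{j:\deg Av_j=(\lambda,d+j)\},\qquad J=\{j:\deg Bv_j=(\lambda+\mu,d+j)\}.$$

We claim that

$$I,J\subset[j_*,m-1]\qquad\text{and}\qquad|I|+|J|\ge m-j_*+1. \tag{6}$$

Let $c_j$ be the coefficient of $z^{d+j}e^{\lambda z}$ in $Av_j$, and $c_j^*$ that of $z^{d+j}e^{(\lambda+\mu)z}$ in $Bv_j$. By the choice of $\omega$ and (5), no larger term occurs in either, and $c_j^*=\sum_{h\le j}c_h/(j-h)!$. Thus $I$ and $J$ are the supports of $c$ and $c^*$, which gives the inclusion. The real polynomial

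$$P(x)=\sum_hc_h\frac{x^{m-1-h}}{(m-1-h)!}$$

has degree $D=m-1-j_*$ and satisfies $P^{(m-1-j)}(0)=c_j$ and $P^{(m-1-j)}(1)=c_j^*$.

We now use a classical argument from two-point interpolation (Pólya, 1931; see also García-Marco and Koiran, 2017). For $0\le l\le D$, let $N_l$ and $E_l$ be the numbers of distinct zeros of $P^{(l)}$ in $[0,1]$ and in $\{0,1\}$. Then $N_0\ge E_0$ and $N_D=0$, while $N_{l+1}\ge N_l-1+E_{l+1}$ by Rolle's theorem. So $\sum_lE_l\le D$, and $|I|+|J|\ge2(D+1)-D$. This is (6).

**Step 3.** We prove (i) by induction, starting from $\nu(\{0\})=0$. Let $(\lambda_0,d_0)$ be the largest value of $\deg Av$ on $U$. Let $\tau(v)$ be the coefficient of $z^{d_0}e^{\lambda_0z}$ in $Av$, so that $U'=\ker\tau$ has dimension $r-1$. For $\mu\in\Lambda$, the map $(v_j)\mapsto(\tau(v_j))$ from $C_m(U,\mu)$ to $\mathbb R^m$ has rank

$$e_\mu=\dim C_m(U,\mu)-\dim C_m(U',\mu).$$

If $e_\mu\ge1$, its image is not supported on the last $e_\mu-1$ coordinates. So some chain has $\tau(v_{j_0})\ne0$ with $j_0\le m-e_\mu$. Apply Step 2 to this chain. Since $\deg Av_{j_0}$ is as large as possible, we have $\lambda=\lambda_0$ and $I\subset[j_*,j_0]$. By (6), $|J|\ge m-j_0\ge e_\mu$.

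Thus $\deg Bv$ takes at least $e_\mu$ values with first coordinate $\lambda_0+\mu$. These values differ for different $\mu$, so $\sum_{\mu\in\Lambda}e_\mu\le r$. It follows that

$$\sum_{\mu\in\Lambda}\dim C_m(U,\mu)\le r+\nu(U')\le\frac{r(r+1)}2 .$$

As $m$ and $\Lambda$ are arbitrary, (i) is proved.

**Step 4.** Take a chain of length $m$ at $\mu$ with $v_0\ne0$, and let $\Lambda=\{\mu\}$. Put $m_1=m$. As long as $m_l>0$, apply Step 2 to the first $m_l$ terms. Call the results $\omega_l,I_l,J_l$, and let $m_{l+1}<m_l$ be the index $j_*$.

By the definition of $j_*$ we have $\omega_{l+1}<\omega_l$. On $I_l$ we have $\deg Av_j=\omega_l+(0,j)$, so $\deg Av_j$ is strictly increasing in $j$ on the disjoint union of the $I_l$. The same is true of $\deg Bv_j$ on the union of the $J_l$. Therefore

$$2r\ge\sum_l(|I_l|+|J_l|)\ge\sum_l(m_l-m_{l+1}+1)\ge m+1. \qquad\square$$

Step 2 looks at an extreme diagonal of an array of coefficients. Bounding a rank in this way is a device known from array codes (Roth, 1991).

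### 2.3 The number of locations

Let $W$ be the span of $F_1,\dots,F_k$ and let $V=W+\mathbb RG$. Each solution gives a nonzero element $pF(\cdot-\mu)=G-\sum_iq_iF_i$ of $V$ which is symmetric about $\mu$. Several statements use the following assumption, which for $k=1$ only excludes $G=F_1$.

**A1.** $G$ belongs to model (1), and $F_1,\dots,F_k,G$ are linearly independent.

Under A1, the *order* $m(\mu)\ge1$ of a location $\mu\in M(G)$ is the greatest length of a chain in $V$ at $\mu$ with $v_0\notin W$. We say that $\mu$ is *free* if no nonzero element of $W$ is symmetric about $\mu$. Under A1 a free location belongs to exactly one solution. At other locations the weights may vary continuously, for instance if $q_1>0$ and $F_1$ is symmetric about $\mu$. This is why we count locations.

**Theorem 2** *(i) For arbitrary distributions $F_1,\dots,F_k,G$ we have $|M(G)|\le(k+1)(k+2)/2$.*

*(ii) Under A1, every location satisfies $m(\mu)\le2k+1$, and*

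$$\sum_{\mu\in M(G)}m(\mu)\le\frac{(k+1)(k+2)}2-\nu(W). \tag{7}$$

*(iii) If $|M(G)|\ge2k+2$, then $M(G)$ has two disjoint nonempty subsets with the same size and the same sum.*

**Proof.** (i) We have $\dim V\le k+1$, and $\nu(V,\mu)\ge1$ on $M(G)$. Apply Theorem 1 (i).

(ii) The first claim is Theorem 1 (ii). Take a chain of length $m=m(\mu)$ with $v_0\notin W$, and let $m'\ge m$. For $m'-m\le j<m'$, the polynomial $\varepsilon^jv_\varepsilon$ modulo $\varepsilon^{m'}$ defines an element of $C_{m'}(V,\mu)$. These $m$ elements are independent modulo $C_{m'}(W,\mu)$, because their first terms outside $W$ occupy different positions. Hence $\nu(V,\mu)\ge\nu(W,\mu)+m(\mu)$. At every other point $\nu(V,\mu)\ge\nu(W,\mu)$. Summing and using Theorem 1 (i) gives (7).

(iii) For each $\mu\in M(G)$ choose a nonzero $s_\mu\in V$ symmetric about $\mu$. Step 1 above, with $m=1$ and $\Lambda=M(G)$, gives $\deg Bs_\mu=\deg As_\mu+(\mu,0)$. Form a bipartite graph with the values of $\deg Av$ on one side and those of $\deg Bv$ on the other, and join $\deg As_\mu$ to $\deg Bs_\mu$. It has at most $2k+2$ vertices and $|M(G)|$ distinct edges, so it contains a cycle. The two alternating sets of edges of this cycle cover the same vertices. The corresponding sets of locations therefore have the same size and sum. □

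The term $\nu(W)$ in (7) accounts for the drop from three to two in Proposition 1 of BDV. It gives two extensions of that statement.

**Corollary 1** *Assume A1. The sum of the orders is at most $k(k+1)/2+1$ if each $F_i$ is symmetric about some point. It is at most $k+1$ if the $F_i$ are translates of one symmetric distribution.*

**Proof.** In the first case $\nu(W)\ge k$. In the second, let $a_i$ be the centre of $F_i$. For $i\le j$, the measure $F_i+F_j$ is symmetric about $(a_i+a_j)/2$. Distinct pairs with the same midpoint have no index in common, so they give independent measures. Hence $\nu(W)\ge k(k+1)/2$. □

By (2), the first bound is sharp to within one. The second is attained by $g=\sum_iq_i\varphi_{a_i}+p\varphi_\mu$ with $\mu,a_1,\dots,a_k$ distinct and all $q_i\ge p$. Its locations are $\mu$ and the $k$ points $(\mu+a_i)/2$.

**Remark 1** *Theorem 2 (i) also holds in $\mathbb R^d$ for centrally symmetric $F$. Given finitely many locations, project the model on a line on which they remain distinct.*

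### 2.4 Sharpness of the bounds

**Proposition 1** *Let $k\ge1$. Each of the following occurs for some smooth positive densities $f_1,\dots,f_k,g$ that have moments of all orders and satisfy A1.*

*(i) There are exactly $(k+1)(k+2)/2$ locations.*

*(ii) There is exactly one solution, and its location has order $2k+1$.*

*(iii) $M(G)$ contains $2k+1$ arbitrarily prescribed distinct numbers $\mu_0,\dots,\mu_{2k}$.*

**Proof.** By Lemma 1 of the Appendix, it suffices to find a $(k+1)$-dimensional space $V$ of smooth $O(\psi)$ functions containing suitable symmetric densities, each bounded below by a positive multiple of $\psi$.

(i) Let $V$ be spanned by the $\psi_{a_i}$ with $a_i=2^i$, $0\le i\le k$. The densities $(\psi_{a_i}+\psi_{a_j})/2$, $i\le j$, have $(k+1)(k+2)/2$ distinct centres. By Theorem 2 there is no other location.

(ii) Let $V$ be spanned by $\psi,\psi',\psi''',\dots,\psi^{(2k-1)}$, and use the single density $\psi$. A nonzero $v\in V$ has $\hat v=P\hat\psi$, where $P$ is a constant plus an odd polynomial. The relation $P(-t)=e^{-2\mathrm i\mu t}P(t)$ forces $\mu=0$ and $P$ constant. So the solution is unique, and its location is free since $\psi\notin W$. Next, consider the expansion in $\varepsilon$ of

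$$(1+\mathrm i\tan\varepsilon t)\,\hat\psi(t)=e^{\mathrm i\varepsilon t}\,\frac{\hat\psi(t)}{\cos\varepsilon t}.$$

By the left hand side, the coefficients of $\varepsilon^0,\dots,\varepsilon^{2k}$ are Fourier transforms of elements of $V$, the first being $\psi$. By the right hand side, they satisfy (3) with $\mu=0$ and $m=2k+1$.

(iii) Let $\sigma[h](t)=\sin(ht)/(ht)$, the characteristic function of a centred uniform law, and let $\gamma_i=\sigma[\mu_{2i-1}-\mu_{2i}]$ for $1\le i\le k$. Define densities $s_j$, symmetric about $\mu_j$, by $\hat s_0=e^{\mathrm i\mu_0t}\hat\psi\prod_h\gamma_h$ and

$$\hat s_{2i-1}=e^{\mathrm i\mu_{2i-1}t}\sigma[\mu_{2i}-\mu_0]\,\hat\psi\prod_{h\ne i}\gamma_h,\qquad\hat s_{2i}=e^{\mathrm i\mu_{2i}t}\sigma[\mu_0-\mu_{2i-1}]\,\hat\psi\prod_{h\ne i}\gamma_h .$$

Each is the convolution of $\psi$ with a compactly supported law, so it lies between two positive multiples of $\psi$. The identity $e^{\mathrm ia}\sin(b-c)+e^{\mathrm ib}\sin(c-a)+e^{\mathrm ic}\sin(a-b)=0$ gives

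$$(\mu_{2i-1}-\mu_{2i})s_0+(\mu_{2i}-\mu_0)s_{2i-1}+(\mu_0-\mu_{2i-1})s_{2i}=0 .$$

So the $s_j$ span a space of dimension at most $k+1$. If necessary, complete it with translates of $\psi$. □

## 3 Estimating the set of locations

Let $G_n$ be the empirical distribution function of $n$ independent observations from $G$. Since the data cannot separate the solutions, we estimate the whole of $M(G)$. For $\alpha\in\,]0,1[$, put $\delta_n=\{\log(2/\alpha)/(2n)\}^{1/2}$ and

$$M_n=\{\mu':\ \|G_n-G_{\theta'}\|\le\delta_n\ \text{for some }\theta'=(q',\mu',F')\}.$$

Inverting a Kolmogorov band in this way is standard (see Donoho, 1988). Massart (1990) proved that $P(\|G_n-G\|>\delta)\le2e^{-2n\delta^2}$ for all $n$, $\delta>0$ and $G$. Hence $M_n$ contains all the locations simultaneously with probability at least $1-\alpha$, for every sample size. It remains to show that $M_n$ is small.

## 4 Rates of convergence

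The lower bound needs a further condition on a location $\mu$ of order $m$.

**A2.** The location $\mu$ is free, and its solution has all $q_i>0$. The distributions $F,F_1,\dots,F_k$ have densities $f>0,f_1,\dots,f_k$ of class $C^m$. The derivatives of order $0,\dots,m$ of $f(\cdot-\mu),f_1,\dots,f_k$ are bounded in absolute value by a constant times $f(\cdot-\mu)$.

**Theorem 3** *Assume A1. The constants below may depend on $G,F_1,\dots,F_k$.*

*(i) There are $C,\delta_0>0$ such that every $\theta'=(q',\mu',F')$ with $\delta=\|G_{\theta'}-G\|\le\delta_0$ satisfies*

$$|\mu'-\mu|\le C\delta^{1/m(\mu)}\quad\text{for some }\mu\in M(G).$$

*If this $\mu$ is free, with weights $q$, then also $|q'-q|\le C\delta^{1/m(\mu)}$.*

*(ii) If $2\delta_n\le\delta_0$, then with probability at least $1-\alpha$*

$$M(G)\subset M_n\subset\bigcup_{\mu\in M(G)}\big\{\mu':|\mu'-\mu|\le C(2\delta_n)^{1/m(\mu)}\big\}.$$

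*(iii) Let $\mu$ satisfy A2 and let $\eta>0$. There is $c>0$ such that, for all $n$ and $|\varepsilon|\le cn^{-1/(2m(\mu))}$, some parameter $\theta_\varepsilon$ with location $\mu+\varepsilon$ makes the total variation distance between $G_{\theta_\varepsilon}^{\otimes n}$ and $G^{\otimes n}$ at most $\eta$. Hence any confidence set for the location with level $1-\alpha$ over model (1) contains each such $\mu+\varepsilon$ with probability at least $1-\alpha-\eta$ under $G$.*

**Proof.** (i) We first show that the distance from $\mu'$ to $M(G)$ tends to $0$ with $\delta$. Take a sequence of parameters $\theta'$ with $\delta\to0$, and a subsequence on which $q'\to q$. The distribution functions $p'F'(\cdot-\mu')$ converge uniformly to $v=G-\sum_iq_iF_i$. So $v$ is a nonnegative measure, nonzero by A1. The $\mu'$ are medians of a tight sequence of laws, so they are bounded. The measure $v$ is symmetric about any of their limit points, which therefore lies in $M(G)$.

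As $M(G)$ is finite, we may now fix $\mu\in M(G)$ and assume that $\varepsilon=\mu'-\mu$ is small. Define

$$T_\varepsilon v(x)=(v*\varphi)(\mu+\varepsilon+x)-(v*\varphi)(\mu+\varepsilon-x). \tag{8}$$

This function vanishes identically if and only if $v$ is symmetric about $\mu+\varepsilon$. Integration by parts gives $\|T_\varepsilon v\|_\infty\le2\|\varphi'\|_1\|v\|$. The measure $v'=G-\sum_iq_i'F_i$ is within $\delta$ of $p'F'(\cdot-\mu')$, so $\|T_\varepsilon v'\|_\infty=O(\delta)$. Lemma 2 of the Appendix then gives $|\varepsilon|^{m(\mu)}=O(\delta)$.

If $\mu$ is free, $T_0$ is injective on $W$. Moreover

$$T_0\sum_i(q_i-q_i')F_i=T_0v'=T_\varepsilon v'+O(\varepsilon),$$

so $|q'-q|=O(\delta+|\varepsilon|)$.

(ii) On the event $\|G_n-G\|\le\delta_n$, every $\theta'$ in the definition of $M_n$ has $\|G_{\theta'}-G\|\le2\delta_n$. Apply (i).

(iii) Let $\ell$ be the linear form on $V$ with kernel $W$ and $\ell(G)=1$. Take a chain of length $m=m(\mu)$ with $v_0\notin W$. After multiplying it by $1/\ell(v_\varepsilon)$ and truncating, we have $\ell(v_\varepsilon)=1$. Thus $v_\varepsilon=G-\sum_iq_i(\varepsilon)F_i$ with polynomials $q_i(\varepsilon)$. Since $\mu$ is free, $v_0=pF(\cdot-\mu)$ and $q_i(0)=q_i$. By A2, for small $\varepsilon$ the $q_i(\varepsilon)$ and the density of $v_\varepsilon$ are positive.

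Replacing $v_\varepsilon$ by its symmetrization about $\mu+\varepsilon$ therefore defines a parameter $\theta_\varepsilon$. The density $g_\varepsilon$ of $G_{\theta_\varepsilon}$ satisfies

$$2(g_\varepsilon-g)(\mu+\varepsilon+y)=v_\varepsilon(\mu+\varepsilon-y)-v_\varepsilon(\mu+\varepsilon+y).$$

Expand the right hand side in $\varepsilon$ for fixed $y$. The coefficients of order less than $m$ are continuous integrable functions of $y$. Their Fourier transforms vanish by (3), so they are zero. By A2, the remainder is at most a constant times $|\varepsilon|^m\sup_{|u|\le1}f(u\pm y)$. Since $\log f$ is even and Lipschitz, this supremum is at most a constant times $f(\varepsilon+y)$.

As $g\ge pf(\cdot-\mu)$, we obtain $|g_\varepsilon-g|\le K|\varepsilon|^mg$ for some constant $K$. The $\chi^2$ divergence between the product laws is then at most $(1+K^2\varepsilon^{2m})^n-1\le\exp(K^2c^{2m})-1$. It bounds the square of the total variation distance, and is at most $\eta^2$ for small $c$. □

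**Remark 2** *Under A1, the set $M_n$ always contracts at least at rate $n^{-1/(4k+2)}$. The example of Proposition 1 (ii) satisfies A2, so this exponent cannot be improved, even at mixtures with a unique solution. With $\alpha=n^{-2}$, part (ii) and the Borel–Cantelli lemma show that under A1, $M_n\to M(G)$ almost surely in Hausdorff distance.*

## 5 Applications

### 5.1 Microarray data with several null distributions

In the setting of BDV, a gene with no difference of expression gives a Student statistic when two conditions are compared, and a Fisher statistic when there are more. Pooling genes with unequal numbers of replicates leads to (1), with $F_i$ of one of these types and different degrees of freedom. For these families the ambiguity does not grow with $k$.

**Proposition 2** *Let $k$ and $G$ be arbitrary.*

*(i) If $F_1,\dots,F_k$ are central Student distributions, then $|M(G)|\le2$.*

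*(ii) If $F_1,\dots,F_k$ are central Fisher distributions, then all solutions have the same $(p,\mu,F)$.*

**Proof.** For solutions numbered by $j$, let $s_j$ be the symmetric part, with mass $p_j$ and centre $\mu_j$. Then $\hat s_j(t)=e^{\mathrm i\mu_jt}\rho_j(t)$ with $\rho_j$ real, and the differences of the $s_j$ lie in $W$. Recall that a nonzero finite measure has at most one centre.

(i) The Student characteristic function with $d$ degrees of freedom is proportional to $t^{d/2}K_{d/2}(\sqrt d\,t)$ for $t>0$, where $K_{d/2}$ is the modified Bessel function. As $t\to+\infty$ it is equivalent to a positive multiple of $t^{(d-1)/2}e^{-\sqrt d\,t}$. So for nonzero $w\in W$, the function $\hat w$ is real and has no large zeros.

Suppose there are three locations. Dividing $\operatorname{Im}\hat G(t)=\rho_j(t)\sin\mu_jt$ by $t$ and letting $t\to0$ shows that $p_j\mu_j$ does not depend on $j$. After a reflection we may thus assume $\mu_1>\mu_2>\mu_3>0$. For $j=2,3$, put $w_j=s_j-s_1\ne0$. As in Proposition 2 of BDV, the imaginary part of $e^{-\mathrm i\mu_jt}\hat w_j(t)$ gives

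$$\hat w_j(t)\sin\mu_jt=\rho_1(t)\sin((\mu_1-\mu_j)t).$$

Therefore

$$\hat w_2(t)\sin(\mu_2t)\sin((\mu_1-\mu_3)t)=\hat w_3(t)\sin(\mu_3t)\sin((\mu_1-\mu_2)t).$$

For large $t$, the two products of sines have the same zeros with the same multiplicities. Comparing their numbers of zeros in $[0,T]$ as $T\to\infty$ gives $\mu_2+\mu_1-\mu_3=\mu_3+\mu_1-\mu_2$. So $\mu_2=\mu_3$, a contradiction.

(ii) Suppose that $w=s_1-s_2\ne0$. A Fisher density vanishes for $x<0$ and is proportional to $x^{a/2-1}(1+ax/b)^{-(a+b)/2}$ for $x>0$, with $a,b\ge1$. So the restriction of $w$ to $]0,+\infty[$ extends holomorphically to $\operatorname{Re}z>0$, where it is $O(|z|^{-3/2})$ at infinity.

Choose $h>0$ with $2(\mu_1-\mu_2)\in h\mathbb Z$. The reflections about $\mu_1$ and $\mu_2$ agree modulo $h$. Hence $\tilde w(x)=\sum_{j\in\mathbb Z}w(x+jh)$ is symmetric about $\mu_1$ almost everywhere. On $]-h,h[$ we have $\tilde w=w+H$, where $H(z)=\sum_{j\ge1}w(z+jh)$ is holomorphic for $\operatorname{Re}z>-h$.

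The function $w$ vanishes to the left of $0$, but on no interval to its right. So the points near which $\tilde w$ has no analytic version are exactly those of $h\mathbb Z$. The reflection about $\mu_1$ preserves this set, so $2\mu_1\in h\mathbb Z$ and $\tilde w$ is even. Thus $w(x)=H(-x)-H(x)$ for $0<x<h$.

The right hand side is odd and holomorphic for $|\operatorname{Re}z|<h$. The restriction of $w$ to $]0,+\infty[$ therefore extends to an odd entire function tending to $0$ at infinity. By Liouville's theorem $w=0$, a contradiction. So $s_1=s_2$, and this measure determines $(p,\mu,F)$. □

The bound in (i) is attained by example (3) of BDV. Part (ii) needs neither the first moments nor the comparison of tails required in their Proposition 3 (i).

### 5.2 Training data for all classes but one

Suppose that each $F_i$ is unknown but that a sample from it is available. Let $N$ be the smallest of the $k+1$ sample sizes, and put $\delta=\{\log(2(k+1)/\alpha)/(2N)\}^{1/2}$. In the definition of $M_n$, replace the $F_i$ by their empirical versions and $\delta_n$ by $2\delta$.

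With probability at least $1-\alpha$, all the empirical distribution functions are within $\delta$ of the true ones. On this event every solution is accepted, and every accepted $\theta'$ has $\|G_{\theta'}-G\|\le4\delta$. Under A1 and for large $N$, Theorem 3 (i) then places the resulting confidence set inside at most $(k+1)(k+2)/2$ intervals. The interval around a location $\mu$ has length $O(N^{-1/(2m(\mu))})$.

## 6 Discussion and concluding remarks

Symmetry of the unknown component reduces its location to a finite list, whatever the known components. The list can have quadratic size, but beyond $2k+1$ entries it must satisfy an additive relation. The same number $2k+1$ is the largest order of a location. The resulting rate $n^{-1/(4k+2)}$ equals the minimax rate found by Heinrich and Kahn (2018) for smooth, strongly identifiable one-parameter mixtures with $k+1$ components. Deriving rates from an inequality such as Theorem 3 (i) follows their approach and that of Chen (1995).

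Our constants depend on $G$, so the upper bounds are pointwise, and we have not addressed the computation of $M_n$. When all the known components are symmetric and A1 holds, we have located the largest number of locations only between $k(k+1)/2$ and $k(k+1)/2+1$. It would also be interesting to describe all the spaces that attain equality in Theorem 1 (i).

## Appendix: Technical results

**Lemma 1** *Let $V$ be a space of dimension $k+1\ge2$ of smooth $O(\psi)$ functions. Let $\mathcal P$ be the set of $u\in V$ with $\int u=1$ and $\inf u/\psi>0$, and let $s_1,\dots,s_N\in\mathcal P$. Then $V$ has a basis $f_1,\dots,f_k,g$ in $\mathcal P$ such that, for every $j$, $g$ is a convex combination of $f_1,\dots,f_k,s_j$ with positive weights.*

**Proof.** The set $\mathcal P$ is convex and open in the $k$-dimensional affine space $\{u\in V:\int u=1\}$. It therefore contains a point $u_0$ outside the compact convex hull of the $s_j$. By separation, some affine function on this space vanishes at $u_0$ and is positive at every $s_j$. Extend it to a linear form $\ell$ on $V$.

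The set $\mathcal P\cap\ker\ell$ is nonempty and open in an affine space of dimension $k-1$. Choose affinely independent $f_1,\dots,f_k$ in it. They form a basis of $\ker\ell$, so we can write

$$\frac{s_j}{\ell(s_j)}=\frac{s_1}{\ell(s_1)}+\sum_i\beta_{ij}f_i .$$

Take $L>\max_{i,j}|\beta_{ij}|$, and let $g$ be the density proportional to

$$\frac{s_1}{\ell(s_1)}+L\sum_if_i=\frac{s_j}{\ell(s_j)}+\sum_i(L-\beta_{ij})f_i .$$

All the coefficients are positive, and $\ell(g)>0$ shows that $g$ completes the basis. □

**Lemma 2** *Assume A1, let $\mu\in M(G)$, and define $T_\varepsilon$ by (8). There is $c>0$ such that, for all small $\varepsilon$ and all $q\in[0,1]^k$,*

$$\Big\|T_\varepsilon\Big(G-\sum_iq_iF_i\Big)\Big\|_\infty\ge c|\varepsilon|^{m(\mu)} .$$

**Proof.** We follow the usual construction of a canonical system of Jordan chains (Gohberg *et al.*, 1982). The map $\varepsilon\mapsto T_\varepsilon v$ is smooth in the supremum norm and in $L^1$. The Fourier transform of $T_\varepsilon v_\varepsilon$ is $\hat\varphi(t)$ times the left hand side of (3). So a sequence is a chain of length $m$ at $\mu$ if and only if $\|T_\varepsilon v_\varepsilon\|_\infty=O(\varepsilon^m)$.

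Let $V_0=V$, and let $V_j$ be the space of first terms of the chains in $C_j(V,\mu)$. These spaces decrease, and $V_{2k+2}=\{0\}$ by Theorem 1 (ii). Choose a basis $u_0,\dots,u_k$ of $V$ such that each $V_j$ is spanned by the $u_i$ that it contains. Let $\kappa_i$ be the largest $j$ with $u_i\in V_j$. There are $V$-valued polynomials $u_i(\varepsilon)$ and bounded functions $y_i$ such that

$$u_i(0)=u_i,\qquad T_\varepsilon u_i(\varepsilon)=\varepsilon^{\kappa_i}(y_i+O(\varepsilon)).$$

The $y_i$ are linearly independent. Indeed, suppose that $\sum_ib_iy_i=0$ with $b\neq0$, and let $\kappa=\max\{\kappa_i:b_i\ne0\}$. Then

$$T_\varepsilon\sum_{b_i\ne0}b_i\varepsilon^{\kappa-\kappa_i}u_i(\varepsilon)=O(\varepsilon^{\kappa+1}).$$

So $\sum_{\kappa_i=\kappa}b_iu_i\in V_{\kappa+1}$, contrary to the choice of the basis. It follows that, for some $c_1>0$, all small $\varepsilon$ and all $x\in\mathbb R^{k+1}$,

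$$\Big\|T_\varepsilon\sum_ix_iu_i(\varepsilon)\Big\|_\infty\ge c_1\sum_i|x_i||\varepsilon|^{\kappa_i}. \tag{9}$$

For small $\varepsilon$ we can write $G-\sum_hq_hF_h=\sum_ix_iu_i(\varepsilon)$, with $x$ bounded uniformly in $q$ and $\varepsilon$. Apply the linear form $\ell$ with kernel $W$ and $\ell(G)=1$. This gives $1=\sum_ix_i\ell(u_i)+O(\varepsilon)$. By the definition of the order, $\ell(u_i)=0$ whenever $\kappa_i>m(\mu)$. Hence $\sum_{\kappa_i\le m(\mu)}|x_i|$ is bounded away from zero, and (9) gives the result. □
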